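# Locally maximum volume search in random matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

Exchange algorithms such as maxvol, dominant and strong rank-revealing QR stop after very few steps in experiments, while the known bounds on the number of steps are at least linear in the rank. This paper gives an average-case explanation. For arbitrary singular values and Haar distributed right singular vectors, any fixed threshold $c>1$ is reached after $O(\log N\log^2 n)$ exchanges, where $n$ out of $N$ columns are selected. For square submatrices of a Gaussian matrix no exchanges are needed: with probability tending to one, column pivoting alone finds a submatrix of exactly locally maximum volume.

**KEYWORDS:** subset selection, locally maximum volume, column pivoting, rank-revealing QR, average-case analysis

## 1 | INTRODUCTION

Let $R\in\mathbb R^{r\times N}$ have rank $r$, and let $R_{\mathcal I}$ be the submatrix formed by a set $\mathcal I$ of $n$ columns. Its volume $\mathcal V(R_{\mathcal I})$ is the product of its $\min(r,n)$ singular values. We allow $n<r$, $n=r$ and $n>r$.

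**Definition 1.** A submatrix $R_{\mathcal I}$ of positive volume has $c$-locally maximum volume if no exchange of one column multiplies its volume by more than $c$. For $c=1$ it is called dominant.

Such submatrices give strong rank-revealing factorizations for $n<r$ [1], bounded interpolation coefficients for $n=r$ [2], and bounded pseudoinverses for $n>r$ [3]. They are usually found by running column pivoting [4] and then exchanging columns for as long as the volume grows by a factor above $c$.

The second phase is much shorter than its analysis predicts. Osinsky [3] bounds its length by $O(r\log_c n)$. Yet for random matrices with $n=r=50$ and $N=5000$ he reports 1.2 exchanges on average, even at $c=1$. Damle, Glas, Townsend and Yu [5] also observe short exchange sequences on random matrices. We study this phenomenon in the following model.

**Definition 2.** A random matrix $R\in\mathbb R^{r\times N}$ of rank $r$ is right-invariant if $R\Omega$ has the same distribution as $R$ for every fixed orthogonal $\Omega$.

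This includes the RANDSVD ensemble used in [3], with any prescribed singular values. It also includes independent centered Gaussian columns with any nonsingular covariance.

We prove two results. First, for every right-invariant matrix and $n\leqslant N/2$, the number of exchanges is $O(\log N\log^2n/\log^2c)$ with high probability (theorem 1 and corollary 1). The bound does not depend on the singular values or on how the exchanges are chosen. Second, if $G\in\mathbb R^{r\times N}$ is standard Gaussian and $r\leqslant N/3$, column pivoting selects a dominant $r\times r$ submatrix with probability tending to one (theorem 2). Thus all entries of $G_{\mathcal I}^{-1}G$ lie in $[-1,1]$, although the deterministic bound for them is exponential in $r$.

The closest earlier work is the average-case analysis of Gaussian elimination with partial pivoting by Huang and Tikhomirov [6] and Urschel [7]. We borrow two devices from it: a union bound over blocks of future pivots, and the description of unselected vectors as Gaussians conditioned on a convex set. The averaged volumes in section 3 come from volume sampling [8] and determinantal point processes [9]. The analysis in [7] mainly shows that pivoting does not make a random submatrix much worse. Theorem 2 must also quantify how much better pivoting makes it.

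Throughout, $L=\ln N$, and $a\lesssim b$ means that $a\leqslant Cb$ with an absolute constant $C$.

## 2 | KNOWN BOUNDS ON THE NUMBER OF EXCHANGES

Table 1 compares the known bounds with the new ones. The former hold for all matrices. We are not aware of earlier improvements for random matrices.

**Table 1** Number of exchanges with threshold $1<c\leqslant2$. The last row also allows $c=1$.

| Source | Matrices | Columns | Exchanges |
|---|---|---|---|
| Gu and Eisenstat [1] | all | $n\leqslant r$ | $O(n\log_cN)$ |
| Osinsky [3] | all | $n\geqslant r$ | $O(r\log_cn)$ |
| Osinsky and Kozyrev [10], special start | all | $n\geqslant r$ | $O(r\log\log r+r/\log c)$ |
| NEW BOUNDS | | | |
| Corollary 1 | right-invariant | $n\leqslant N/2$ | $O(\log N\log^2(2n)/\log^2c)$ |
| Theorem 2 | standard Gaussian | $n=r\leqslant N/3$ | $0$ |

Corollary 1 covers a wide class of starting rules, including a fixed starting set. In that generality the factor $\log N$ is necessary.

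**Proposition 1.** There is an absolute $\delta>0$ with the following property. Let $R$ be right-invariant and $L\leqslant n=r\leqslant N/2$. With probability tending to one as $N\to\infty$, no submatrix within $\delta L$ exchanges of the first $r$ columns has 2-locally maximum volume.

*Proof.* By Cramer's rule, $R_{\mathcal J}$ has $c$-locally maximum volume exactly when all entries of $R_{\mathcal J}^{-1}R$ are at most $c$ in absolute value. This depends only on the row space, so we may take $R$ standard Gaussian.

Fix $\mathcal J$ and condition on $R_{\mathcal J}$. If a row of $R_{\mathcal J}^{-1}$ has norm at least $2/\sqrt L$, each other column independently violates the condition with probability at least $N^{-0.6}$. The condition then holds with probability at most $\exp(-N^{0.4}/2)$. Otherwise $\|R_{\mathcal J}^{-1}\|_F^2\leqslant4r/L$.

Szarek [11] proved that, for an absolute $C\geqslant1$ and $d\leqslant r/2$, a standard Gaussian $r\times r$ matrix has $d$ singular values below $Cd/\sqrt r$ with probability at least $1-Ce^{-d^2/C}$. In that case $\|R_{\mathcal J}^{-1}\|_F^2\geqslant r/(C^2d)$. Taking $d=\lfloor L/(5C^2)\rfloor$, we see that a fixed submatrix has 2-locally maximum volume with probability at most $e^{-3\delta L^2}$ for some absolute $\delta>0$. At most $N^{2\delta L}=e^{2\delta L^2}$ sets lie within $\delta L$ exchanges. □

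## 3 | EXCHANGES FOR ARBITRARY SINGULAR VALUES

We first specify the admissible starting sets.

**Definition 3.** A sequential rule selects indices, called pivots, one at a time. Each pivot maximizes a score over the unselected indices, with ties resolved by the smallest index. The score of an index is a measurable function of that index, its column, and the previous pivots and their columns.

In column pivoting the score is the distance to the span of the selected columns. Partial pivoting, greedy addition of columns by volume and a fixed starting set are also sequential rules. We need only one property of such rules: deleting columns other than the first $t$ pivots does not change the first $t$ pivots.

The idea of the proof is to follow the average squared volume of all completions of a partial selection. This average changes in a way that does not depend on the spectrum.

Let $H\in\mathbb R^{N\times N}$ be positive definite, with principal submatrices $H_B$. Take disjoint index sets $A$ (accepted indices) and $P$ (the pool). Put $j=n-|A|$ and $q=|P|$, assume $0\leqslant j\leqslant q$, and define

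$$F(A,P)=\binom qj^{-1}\sum_{B\subset P,\ |B|=j}\det H_{A\cup B}.$$

The next lemma collects standard facts on determinantal measures [9, 12] in the form we need.

**Lemma 1.** There is a symmetric $q\times q$ matrix $K=K(A,P)$ with the following properties.

1. $0\preceq K\preceq I$ and $\operatorname{tr}K=j$. Conjugating $H$ by an orthogonal matrix $\Omega$ acting on the coordinates $P$ replaces $K$ by $\Omega^TK\Omega$.
2. Accepting an index $p\in P$ (for $j>0$) or rejecting it (for $j<q$) gives
$$\frac{F(A+p,P-p)}{F(A,P)}=\frac{qK_{pp}}{\operatorname{tr}K},\qquad \frac{F(A,P-p)}{F(A,P)}=\frac{q(I-K)_{pp}}{\operatorname{tr}(I-K)}.\tag{1}$$
3. If $A'\subset A$ and $n-|A'|\leqslant q$, then $K(A,P)\preceq K(A',P)$.

*Proof.* Let $M=U\operatorname{diag}(\mu)U^T$ be the Schur complement of $H_A$ in $H_{A\cup P}$. Draw a $j$-subset $B\subset P$ with probability proportional to $\det H_{A\cup B}=\det H_A\det M_B$. By the Cauchy–Binet formula this can be done in two steps. First draw a $j$-set $T$ with probability $\prod_{a\in T}\mu_a/e_j(\mu)$, where $e_j$ is the elementary symmetric polynomial. Then draw $B$ with probability $(\det U_{B,T})^2$. Given $T$, the probability that $B$ contains a prescribed set is the corresponding principal minor of the projector onto the columns $U_{:,T}$.

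Put $w_a=\mathbb P(a\in T)$ and $K=U\operatorname{diag}(w)U^T$. Equal eigenvalues have equal $w_a$, so $K$ is well defined, and property 1 holds. Also $\mathbb P(p\in B)=K_{pp}$, which gives (1).

Let $w_{ab}=\mathbb P(a,b\in T)$, and let $\bar e_k$ be the elementary symmetric polynomials of the eigenvalues other than $\mu_a,\mu_b$. Newton's inequalities give

$$w_aw_b-w_{ab}=\mu_a\mu_b\,\frac{\bar e_{j-1}^2-\bar e_j\bar e_{j-2}}{e_j(\mu)^2}\geqslant0.$$

Hence distinct indices are negatively correlated:

$$\mathbb P(p,p'\in B)=\sum_{a<b}w_{ab}(U_{pa}U_{p'b}-U_{pb}U_{p'a})^2\leqslant K_{pp}K_{p'p'}-K_{pp'}^2\leqslant K_{pp}K_{p'p'}.$$

For property 3 it suffices to take $A=A'+p'$. Negative correlation for the pair $(A',P+p')$ gives

$$K(A,P)_{pp}=\mathbb P(p\in B\mid p'\in B)\leqslant\mathbb P(p\in B\mid p'\notin B)=K(A',P)_{pp}.$$

This holds after every rotation of the coordinates $P$, which proves the matrix inequality. □

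After a random rotation of the pool, the ratios (1) become quadratic forms in a random unit vector.

**Lemma 2.** Let $v$ be uniform on the unit sphere of $\mathbb R^q$, put $Z(K)=q\,v^TKv/\operatorname{tr}K$, and let $u>0$. If $0\preceq K\preceq I$ has trace $k>0$, then with probability at least $1-2e^{-u}$

$$-2\sqrt{\frac uk}-\frac{2u}k\leqslant\ln Z(K)\leqslant2\sqrt{\frac uk},\qquad |Z(K)-1|\leqslant2\sqrt{\frac uk}+\frac{2u}k.\tag{2}$$

If also $K\preceq K'\preceq I$ and $\operatorname{tr}K'=k+\sigma$, then with probability at least $1-6e^{-u}$

$$|\ln Z(K')-\ln Z(K)|\lesssim\frac{\sqrt{\sigma u}+u}{k}.\tag{3}$$

*Proof.* Write $v=g/\|g\|_2$ with $g$ standard Gaussian, so that $q\,v^TKv=\mathbb E(g^TKg\mid v)$. For $\lambda<1/2$, Jensen's inequality and concavity of the logarithm give

$$\mathbb Ee^{\lambda kZ(K)}\leqslant\det(I-2\lambda K)^{-1/2}\leqslant(1-2\lambda)^{-k/2}.$$

By Chernoff's bound for both tails, $Z-1-\ln Z\leqslant2u/k$ with probability at least $1-2e^{-u}$. The function $e^w-1-w$ is at least $w^2/2$ for $w\geqslant0$ and at least $w^2/(2+|w|)$ for $w<0$. This gives (2).

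For (3) we may assume $\sigma>0$. Apply (2) to $K$, $K'$ and $K'-K$. If $u\geqslant k$ or $\sigma\geqslant k$, the triangle inequality suffices. Otherwise $Z(K),Z(K')\geqslant e^{-4}$, and

$$|Z(K')-Z(K)|=\frac{\sigma}{k+\sigma}\,|Z(K'-K)-Z(K)|\leqslant\frac{6\sqrt{\sigma u}+2u}{k}.\qquad\square$$

We can now show that the logarithm of the volume grows only like the square root of the distance from the starting set.

**Theorem 1.** Let $R$ be right-invariant, $1\leqslant n\leqslant N/2$, and let $\mathcal I$ consist of the first $n$ pivots of a sequential rule. With probability at least $1-N^{-5}$, every set $\mathcal J$ of $n$ indices satisfies

$$\ln\frac{\mathcal V(R_{\mathcal J})}{\mathcal V(R_{\mathcal I})}\lesssim\left(\sqrt{sL}+L\right)\ln(2n),\qquad s=|\mathcal J\setminus\mathcal I|.$$

*Proof.* Put $H=R^TR+\varepsilon I$. Almost surely all volumes are positive, and $\det H_{\mathcal J}/\det H_{\mathcal I}$ tends to the squared ratio of volumes as $\varepsilon\to0$. By Fatou's lemma it suffices to bound this ratio of determinants for fixed $\varepsilon>0$, with constants independent of $\varepsilon$.

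*Step 1: reduction to three estimates.* Let $s\geqslant1$ and $X=\mathcal I\setminus\mathcal J$. Order the indices outside $\mathcal I$, called non-pivots, so that $\mathcal J\setminus\mathcal I$ comes first. For $0\leqslant b\leqslant n$, let $A_b$ consist of the first $n-b$ pivots. Let $P_b$ consist of the last $b$ pivots and the first $b$ non-pivots. Define

$$\Phi_b=\ln F(A_b,P_b),\qquad \Psi_b=\ln F(A_b\setminus X,P_b),$$

the latter for $b\geqslant s$. Then $\Psi_n=\Phi_n$ and $\Phi_0=\ln\det H_{\mathcal I}$. With $b'=\lfloor b/2\rfloor$, we will prove simultaneously for all $b$ and $\mathcal J$ that

$$|\Phi_{b'}-\Phi_b|\lesssim\sqrt{bL}+L\qquad(b\geqslant1),\tag{4}$$

$$|(\Psi_{b'}-\Phi_{b'})-(\Psi_b-\Phi_b)|\lesssim\sqrt{sL}+L\qquad(b'\geqslant2s),\tag{5}$$

$$\ln\det H_{\mathcal J}-\Psi_b\lesssim\sqrt{bL\ln(2b)}\qquad(b\geqslant s).\tag{6}$$

These imply the theorem. Start from $b=n$ and replace $b$ by $b'$ as long as $b'\geqslant2s$. This stops at some $b$ with $s\leqslant b<4s$. Write

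$$\ln\frac{\det H_{\mathcal J}}{\det H_{\mathcal I}}=(\ln\det H_{\mathcal J}-\Psi_b)+(\Psi_b-\Phi_b)+(\Phi_b-\Phi_0).$$

The first term is bounded by (6). The second and third are bounded by at most $\log_2(2n)$ applications of (5) and (4), respectively.

*Step 2: moves.* Each estimate concerns a sequence of at most $2b$ moves of the form (1).

- For (4), accept the next $b-b'$ pivots, then reject the last $b-b'$ non-pivots of the pool.
- For (5), make the same moves in parallel for the second pair, except that this pair rejects the pivots in $X$. The two pairs always have the same pool.
- For (6), start from $(A_b\setminus X,P_b)$ and accept the indices of $\mathcal J\cap P_b$.

To remove the dependence on the selection, fix a deterministic ordered list $P$ of $2b$ indices and a deterministic set $X$ of at most $b$ indices. For (4) take $X$ empty. The two halves of $P$ are candidates for the last pivots and the first non-pivots. Run the rule for $n-b$ steps on the columns outside $P$, and call the result $A$. Discard the choice if $X$ is not contained in the union of $A$ and the first half of $P$. There are at most $N^{4b}$ choices. By the property of sequential rules noted above, one of them reproduces the actual sets $A_b$ and $P_b$ and the actual moves.

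Fix a choice. The set $A$ depends only on the columns outside $P$. By right invariance we may replace $R_P$ by $R_P\Omega$, where $\Omega$ is an independent Haar orthogonal matrix. Condition on $R$ and reveal the columns of $\Omega$ in the order of the moves. Each is uniform on the unit sphere of the orthogonal complement of the previous ones. By lemma 1, each ratio (1) is therefore conditionally of the form $Z(K)$ or $Z(I-K)$. The matrix $K$ is determined by the past, and parallel moves use the same vector $v$.

Let $u_i$ be the least $u\geqslant0$ for which the inequalities of lemma 2 used below hold at move $i$. Given the past, $\mathbb P(u_i>u)\leqslant6e^{-u}$, so $\mathbb Ee^{u_i/2}\leqslant7$. Hence

$$\sum_iu_i\leqslant40bL\tag{7}$$

fails with probability at most $7^{2b}N^{-20b}\leqslant N^{-14b}$. Summing over the choices, the three sequences and all $b$, we find that (7) always holds with probability at least $1-3\sum_{b\geqslant1}N^{-10b}\geqslant1-N^{-5}$.

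*Step 3: summation.* In (4) all traces are at least $b/2$. By (2), move $i$ contributes $\lesssim\sqrt{u_i/b}+u_i/b$. The Cauchy–Schwarz inequality and (7) give (4).

In (5) all traces are at least $b'-s\geqslant b/6$. If both pairs accept or both reject, lemma 1 shows that the two matrices are ordered and that their traces differ by at most $s$. By (3) and (7), these moves together contribute

$$\lesssim\frac1b\sum_i\left(\sqrt{su_i}+u_i\right)\lesssim\sqrt{sL}+L.$$

There are at most $s$ other moves. Applying (2) to each pair separately bounds their total by a constant times $\sqrt{s\sum_iu_i/b}+\sum_iu_i/b\lesssim\sqrt{sL}+L$. This proves (5).

In (6) the traces are $k,k-1,\dots,1$ for some $k\leqslant2b$. Indexing the moves by their traces and using only the upper bound on $\ln Z$, we obtain $\sum_{j\leqslant k}2\sqrt{u_j/j}\lesssim\sqrt{bL\ln(2b)}$. □

**Corollary 1.** On the event of theorem 1, for every $1<c\leqslant2$, any sequence of exchanges that starts at $\mathcal I$ and multiplies the volume by more than $c$ at each step has length

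$$t\lesssim\ln N\left(\frac{\ln(2n)}{\ln c}\right)^2.$$

*Proof.* After $t$ exchanges $s\leqslant t$, so $t\ln c\lesssim(\sqrt{tL}+L)\ln(2n)$. Either $t\leqslant L$, or $\sqrt t\,\ln c\lesssim\sqrt L\ln(2n)$. □

## 4 | COLUMN PIVOTING IN GAUSSIAN MATRICES

Now let $G\in\mathbb R^{r\times N}$ be standard Gaussian and $n=r\leqslant N/3$. We assume that $N$ is large. All estimates are uniform in $r$.

We number the steps of column pivoting backwards, $j=r,\dots,1$, so that the residuals at step $j$ lie in a space of dimension $j$. Write $x_j$ for the coordinate of a vector $x$ along the Gram–Schmidt vector of step $j$. Its squared residual at that step is $Q_j(x)=x_1^2+\dots+x_j^2$. Let $D_j$ be the squared residual of pivot $j$, so $D_1\leqslant\dots\leqslant D_r$.

The first lemma bounds the interpolation coefficients in terms of the $D_j$.

**Lemma 3.** Condition on the pivot indices and on $D_1,\dots,D_r$. Expand an unselected column in the pivot columns, and let $z_j$ be its coefficient at pivot $j$. For $1<p<D_1$,

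$$\pi_j:=\mathbb P(|z_j|>1)\leqslant\frac2{\sqrt p}\left(\frac p{eD_j}\right)^{p/2}\prod_{i<j}\left(1-\frac p{D_i}\right)^{-1/2}.\tag{8}$$

*Proof.* For a fixed column order, the triangular factor of the QR decomposition has independent entries, standard Gaussian above the diagonal. Up to a null event, this order agrees with the pivot order exactly when every column satisfies $Q_i(x)\leqslant D_i$ for all $i$. Under our conditioning the columns of the factor are therefore independent. The free entries of each are Gaussians conditioned on these inequalities.

Let $x$ be the unselected column and $T_{ji}$ the coordinate $j$ of pivot $i$. Back substitution gives

$$\sqrt{D_j}\,z_j=x_j-\sum_{i<j}T_{ji}z_i=:\xi_j\sqrt{Y_{j-1}},\qquad Y_j=1+\sum_{i\leqslant j}z_i^2.$$

Condition also on coordinates $1,\dots,j-1$ of all columns. They determine $z_1,\dots,z_{j-1}$. The variables $x_j,T_{j1},\dots,T_{j,j-1}$ are then independent. The density of each is the Gaussian density times a nonincreasing function of the absolute value. Thus their joint law is a mixture of Gaussians conditioned on centered boxes.

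Šidák's inequality [13] states that $\mathbb P(|g_i|\leqslant a_i\text{ for all }i)\geqslant\prod_i\mathbb P(|g_i|\leqslant a_i)$ for every centered Gaussian vector $g$. Apply it to the coordinates of a box and one further linear form. It shows that $|\xi_j|$ is conditionally stochastically dominated by the absolute value of a standard Gaussian.

Since $Y_j=Y_{j-1}(1+\xi_j^2/D_j)\leqslant Y_{j-1}e^{\xi_j^2/D_j}$, it follows that

$$\mathbb EY_{j-1}^{p/2}\leqslant\prod_{i<j}(1-p/D_i)^{-1/2}.$$

Finally, the conditional probability that $|\xi_j|>t$ is at most $t^{-1}e^{-t^2/2}\leqslant2p^{-1/2}(p/e)^{p/2}t^{-p}$. Substitute $t^2=D_j/Y_{j-1}$ and take the expectation. □

The right side of (8) decreases in each $D_i$, so we need only lower bounds on the pivots. Let $h(x)>x$ be the solution of

$$h-x-x\ln(h/x)=2.$$

It increases from $h(0)=2$ and satisfies $x+2\leqslant h(x)\leqslant x+2\sqrt x+2$. Put

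$$\ell=L-11\ln L,\qquad\tau_j=\ell\,h(j/\ell).$$

Then $\tau_j-j-j\ln(\tau_j/j)=2\ell$ and $\tau_j\leqslant5\max(j,L)$.

**Lemma 4.** With probability $1-O(1/L)$, the following hold for all $j\leqslant r$:

1. $D_j\geqslant\tau_j$ if $j\leqslant L^3$;
2. $D_j\geqslant j+2\ell$;
3. $D_j\geqslant\tau_j^*:=2L+(j-2)\ln L-5\ln\ln L$ if $j\leqslant72$.

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$ and

$$\mathcal K_j=\{x:\ Q_i(x)\leqslant D_i\text{ for }j\leqslant i\leqslant r\},$$

with $\mathcal K_j=\mathbb R^r$ for $j>r$. Given the pivots preceding step $j$, the remaining $N-r+j$ columns are independent Gaussians conditioned on $\mathcal K_{j+1}$. Thus $\gamma(\mathcal K_j)/\gamma(\mathcal K_{j+1})$ is distributed as the maximum of $N-r+j$ uniform variables. Equivalently, it equals $\exp(-\eta_j/(N-r+j))$ with independent standard exponential $\eta_j$.

The variable $-\ln\gamma(\mathcal K_1)$ has mean at most $\ln(3/2)$ and variance $O(1/N)$. Also $\mathbb P(\sum_{i<m}\eta_i>2m)\leqslant(2/e)^m$. So with probability $1-O(1/L)$,

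$$\gamma(\mathcal K_1)\geqslant0.6,\qquad\gamma(\mathcal K_m\setminus\mathcal K_1)\leqslant3m/N\tag{9}$$

for both $m=m_1=\lceil L^7\rceil$ and $m=m_2=\lceil\ln^2L\rceil$. The rest of the proof is deterministic.

For $j\leqslant m/2$ put $\theta_{m,j}(t)=\gamma(\mathcal K_m\mid Q_j=t)$. This function is nonincreasing, and it equals one if $m>r$. Otherwise $Q_m=Q_j+\chi^2_{m-j}$, and the density of the second term is unimodal with maximum $O(m^{-1/2})$. Hence $\theta_{m,j}$ is $O(m^{-1/2})$-Lipschitz. Its mean over $t\sim\chi_j^2$ is at least $0.6$, so

$$\theta_{m,j}(t)\geqslant0.6-O\left((t+j)/\sqrt m\right).\tag{10}$$

Let $f_j$ be the density of $\chi_j^2$. Its logarithmic derivative is at least $-1$ on $[1,\infty)$. Since $\mathcal K_m\cap\{Q_j>D_j\}\subset\mathcal K_m\setminus\mathcal K_1$, (9) implies for $m\in\{m_1,m_2\}$ that

$$\theta_{m,j}(t+1)f_j(t)\lesssim m/N\qquad\text{whenever }t\geqslant\max(D_j,1).\tag{11}$$

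For claim 1 take $m=m_1$ and $t=\tau_j$. By (10), $\theta_{m,j}(t+1)\geqslant1/2$. Stirling's formula gives $f_j(\tau_j)\gtrsim e^{-\ell}/\tau_j\gtrsim L^8/N$. Thus $D_j\leqslant\tau_j$ would contradict (11).

Claim 2 follows from claim 1 for $j\leqslant L^3$. For larger $j$, (9) gives $\mathbb P(\chi_j^2\leqslant D_j)\geqslant0.6$. By the central limit theorem, $D_j\geqslant j+0.3\sqrt j\geqslant j+2\ell$.

For claim 3 put $t_0=2L+72\ln L$. Chernoff's bound with parameter $(1-i/\tau_i)/2$ gives

$$\mathbb P(t_0+\chi_i^2>\tau_i)\leqslant\exp\left(-\ell+\frac{t_0}2\Big(1-\frac i{\tau_i}\Big)\right)\leqslant L^{47}e^{-\min(i,L)/5}.$$

The sum over $m_2\leqslant i\leqslant L^3$ tends to zero. Together with claim 1 and (10) at $m=\lfloor L^3\rfloor$, this gives $\theta_{m_2,j}(t_0)\geqslant1/2$ for $j\leqslant72$. Moreover, $\tau_j^*+1\leqslant t_0$ and $f_j(\tau_j^*)\gtrsim(\ln L)^{5/2}/N$. Thus $D_j\leqslant\tau_j^*$ would contradict (11) with $m=m_2$. □

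Substituting these bounds into (8) leads to the exponent

$$\Lambda(x)=1+\ln\frac{h(x)}2+\frac12\int_0^x\ln\left(1-\frac2{h(y)}\right)dy.$$

There are up to $N^2$ coefficients, so its limit must exceed 2. It does, narrowly.

**Lemma 5.** There is $\delta>0$ such that $\Lambda(x)\geqslant1+\delta\min(x,1)$ for all $x>0$. Moreover,

$$\Lambda(\infty)=\int_0^\infty\frac{s^2\,ds}{(1+s)(e^s-1-s)}\geqslant2.005.$$

The proof is in appendix A.

**Theorem 2.** Let $G\in\mathbb R^{r\times N}$ be standard Gaussian with $r\leqslant N/3$, and let $\mathcal I$ be the $r$ columns selected by column pivoting. Then $G_{\mathcal I}$ is dominant with probability $1-O((\ln N)^{-1/5})$, uniformly in $r$.

*Proof.* We must show that all coefficients satisfy $|z_j|\leqslant1$. For $j=1$ this follows from the choice of the last pivot. It therefore suffices to prove $N\sum_{j\geqslant2}\pi_j\lesssim L^{-1/5}$ on the event of lemma 4. We use three ranges of $j$.

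*Range $2\leqslant j\leqslant\ln^2L$.* Take $p=2\ell-\sqrt L$. Since $D_i\geqslant2\ell$, the product in (8) is at most $(4L)^{(j-1)/4}$. If $p\leqslant\tau\leqslant p+2\sqrt L$, then $(p/(e\tau))^{p/2}\lesssim e^{-\tau/2}$. For any such $\tau\leqslant D_j$,

$$\pi_j\lesssim L^{-1/2}(4L)^{(j-1)/4}e^{-\tau/2}.$$

For $j\leqslant72$, the choice $\tau=\tau_j^*$ gives $N\pi_j\lesssim L^{-(j-1)/4}(\ln L)^{5/2}$. For $j>72$, take $\tau=2\ell+0.9j\ln L$, which is admissible because $\tau_j\geqslant2\ell+j\ln(2\ell/j)$. This gives $N\pi_j\lesssim L^{11-j/6}$. The whole range contributes $O(L^{-1/5})$.

*Range $\ln^2L<j\leqslant L^3$.* Take $p=2\ell$ and use $D_i\geqslant\tau_i$. The function $-\ln(1-2/h)$ is positive and decreasing, so its sum over the points $i/\ell$, $i<j$, is at most $\ell$ times its integral over $[0,j/\ell]$. Thus $\pi_j\leqslant e^{-\ell\Lambda(j/\ell)}$. By lemma 5, $N\pi_j\leqslant L^{11}e^{-\delta\min(j,\ell)}$, and this range contributes $O(1/L)$.

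*Range $j>m=\lfloor L^3\rfloor$.* Keep $p=2\ell$. For $i\geqslant m$, the bound $D_i\geqslant i+2\ell$ gives

$$(1-2\ell/D_i)^{-1/2}\leqslant(1+2\ell/i)^{1/2}\leqslant(1+1/i)^\ell.$$

The product over $m\leqslant i<j$ is therefore at most $(j/m)^\ell$. Treating $i<m$ as before and using $D_j\geqslant j$, we get

$$\pi_j\leqslant e^{-\ell\Lambda(m/\ell)}(\tau_m/m)^\ell=N^{-\Lambda(\infty)+o(1)},$$

because $m/\ell\to\infty$ and $\tau_m/m\to1$. This range contributes at most $N^{-0.005+o(1)}$. □

For wide enough matrices the result transfers to orthonormal rows, where column pivoting is the Q-DEIM selection [14].

**Corollary 2.** If $N\geqslant r^8$, theorem 2 also holds for a Haar distributed $V\in\mathbb R^{r\times N}$ with orthonormal rows.

*Proof.* Write $V=(GG^T)^{-1/2}G$. Since $V_{\mathcal I}^{-1}V=G_{\mathcal I}^{-1}G$, it suffices to show that the two matrices have the same pivots. Put $\rho=r+L$. By standard Gaussian bounds and the proof of lemma 4, with probability $1-O(1/L)$ we have for all $j$

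$$\|GG^T/N-I\|_2\lesssim\sqrt{\rho/N},\qquad2\leqslant D_j\lesssim\rho,\qquad1-\gamma(\mathcal K_j)\lesssim\rho/N.$$

The pivots can then first differ at step $j$ only if a second column of $G$ has $Q_j\in[D_j-\beta,D_j]$, where $\beta=O(\rho^{3/2}/\sqrt N)$. On this interval $f_j\lesssim\mathbb P(\chi_j^2>D_j)\lesssim\rho/N$. Given the pivots up to step $j$, the other columns are Gaussians conditioned on $\mathcal K_j$. Summing over columns and steps bounds the probability of such a near tie by $O(r\beta\rho)=O(N^{-1/16})$. □

## 5 | RESULTS

Table 2 combines corollary 1 with the known costs of one exchange. In every row the exchanges cost asymptotically less than the initialization once $\min(n,r)\gg\log^3N$.

**Table 2** Complexity on right-invariant matrices for fixed $c>1$ and $n\leqslant N/2$, with probability at least $1-N^{-5}$. The starting set comes from column pivoting.

| Method | Initialization | All exchanges |
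|---|---|---|
| Gu–Eisenstat exchanges [1], $n<r$ | $O(Nnr)$ | $O(Nr\log^3N)$ |
| maxvol [2], $n=r$ | $O(Nr^2)$ | $O(Nr\log^3N)$ |
| dominant [3], $n>r$ | $O(Nnr)$ | $O(Nn\log^3N)$ |
| Dominant-split [10], $n>r$ | $O(Nr^2)$ | $O(Nr\log^3N)$ |

Proposition 1 and theorem 2 also show what pivoting contributes. On a Gaussian matrix with $\ln N\leqslant r\leqslant N/3$, maxvol needs at least a constant times $\ln N$ exchanges from a fixed start, and none after column pivoting. This agrees qualitatively with the small counts in [3]. Our estimates are asymptotic, and they do not predict the counts at the sizes tested there.

## 6 | CONCLUSION

For every prescribed spectrum, random right singular vectors reduce the bound on the number of exchanges from linear in the rank to polylogarithmic. For square submatrices of Gaussian matrices, column pivoting alone reaches an exact local maximum with probability tending to one.

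Two questions are not settled here. Corollary 1 gives no bound at $c=1$, so it does not cover the roughly $n$ exchanges observed in [3] for $n>r$ at that threshold. Also, for a general spectrum, theorem 1 with $s=1$ shows only that column pivoting by itself gives $N^{O(\log n)}$-locally maximum volume. We do not know whether this factor can be replaced by a constant.

## APPENDIX

## A PROOF OF LEMMA 5

Put $h=xe^s$. Then $x=2/(e^s-1-s)$, and $s$ decreases from $\infty$ to $0$ as $x$ increases. The equation for $h$ gives $h'/h=s/(h-x)$ and $1-2/h=(1+s)e^{-s}$. Hence

$$\Lambda'(x)=\tfrac12\left(\ln(1+s)-\psi(s)\right),\qquad\psi(s)=\frac{s^2}{e^s-1}.$$

The function $(e^y-1)/y$ increases. Comparing its values at $y=s$ and $y=\ln(1+s)$ shows that $\Lambda'>0$. Also $\Lambda(0)=1$ and $\Lambda'(x)\to\infty$ as $x\to0$. This proves the first claim.

Since $x\Lambda'(x)$ vanishes at both ends, integration by parts gives

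$$\Lambda(\infty)=1+\int_0^\infty\frac{(1+s)^{-1}-\psi'(s)}{e^s-1-s}\,ds.$$

Now use

$$\frac1{1+s}=\frac{s^2}{1+s}-(s-1),\qquad\frac{\psi'(s)+s-1}{e^s-1-s}=-\frac d{ds}\,\frac s{e^s-1}.$$

The last expression integrates to 1. Therefore $\Lambda(\infty)=\int_0^\infty ds/g(s)$, where

$$g(s)=\frac{(1+s)(e^s-1-s)}{s^2}=\sum_{k\geqslant0}b_k\frac{s^k}{k!},\qquad b_0=\frac12,\quad b_k=\frac{k+3}{(k+1)(k+2)}\quad(k\geqslant1).$$

We have $b_k\leqslant2b_{k+1}$ for $k\geqslant0$ and $b_{k+1}\leqslant b_k$ for $k\geqslant1$. Thus $g\leqslant2g'$ and $g''\leqslant g'$, so $gg''\leqslant2(g')^2$ and $1/g$ is convex. The midpoint rule therefore underestimates its integral.

At $s=0.25,0.75,\dots,5.75$ the values of $1/g$, rounded down, are

$$1.469,\ 0.875,\ 0.559,\ 0.370,\ 0.249,\ 0.169,\ 0.115,\ 0.078,\ 0.053,\ 0.035,\ 0.023,\ 0.015.$$

Their sum is $4.010$ and the step is $1/2$, so $\Lambda(\infty)\geqslant2.005$. □
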